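# Exponential Stagnation and the Worst-Case Complexity of the Multiplicative Half-Quadratic Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge-preserving restorations are commonly computed by the multiplicative half-quadratic iteration, also known as lagged diffusivity or iteratively reweighted least squares. We determine how the number of steps needed for a fixed accuracy can depend on the smoothing width $\varepsilon$ of the potential. For each $\eta\in(0,1)$ and all small $\varepsilon$, we construct a normalized problem with only $O(\log(1/\varepsilon))$ unknowns on which $\varepsilon^{-1+\eta}$ steps remove at most the fraction $\eta$ of an initial energy error of constant size. The forward matrix is a general matrix, not a convolution, and the starting point is part of the construction. The iteration can therefore need exponentially many steps at a fixed accuracy. The same holds for every fixed damping of the weights, with an error proportional to the damping factor. For the undamped iteration and linearly independent difference operators, we also prove an $O(1/k)$ bound that is polylogarithmic in $1/\varepsilon$ and linear in a stiffness constant $L$ of the data term. For $L=\varepsilon^{-s}$, the worst-case number of steps is then $\varepsilon^{-\min\{s,1\}+o(1)}$.

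**AMS subject classifications:** 65K10, 65Y20, 68U10, 90C25

**Key words:** Edge-preserving restoration, multiplicative half-quadratic regularization, iteratively reweighted least squares, lagged diffusivity, worst-case complexity.

## 1. Introduction

A standard way to recover a signal or an image $\mathbf x\in\mathbb R^p$ from degraded data $\mathbf b$ is to minimize

$$
J(\mathbf x)=\|\mathbf A\mathbf x-\mathbf b\|_2^2+\beta\sum_{i=1}^r\phi(\mathbf g_i^T\mathbf x),\qquad \beta>0. \tag{1.1}
$$

The $\mathbf g_i^T$ are usually difference operators. They form the rows of a matrix $\mathbf G$, and we assume that $\ker\mathbf A\cap\ker\mathbf G=\{\mathbf 0\}$.

Edges are preserved when $\phi$ is close to the absolute value. We call $\phi$ a *potential of width* $\varepsilon>0$ if

$$
\phi(t)=\int_0^{|t|}\frac{u}{\omega(u)}\,du,
$$

where $\omega$ is even, is nondecreasing and 1-Lipschitz on $[0,\infty)$, and satisfies $\omega(0)=\varepsilon$ and $\omega(t)\ge|t|$. Such a $\phi$ is convex, and

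$$
\max\{|t|,\varepsilon\}\le\omega(t)\le|t|+\varepsilon,\qquad |t|-\varepsilon\log(1+|t|/\varepsilon)\le\phi(t)\le|t|. \tag{1.2}
$$

The four potentials used by Bai, Huang, Ng and Yang [2] belong to this class:

| $\phi(t)$ | $\omega(t)$ | $\varepsilon$ |
|---|---|---|
| $\lvert t\rvert-\alpha\log(1+\lvert t\rvert/\alpha)$ | $\lvert t\rvert+\alpha$ | $\alpha$ |
| $\sqrt{\alpha+t^2}-\sqrt\alpha$ | $\sqrt{\alpha+t^2}$ | $\sqrt\alpha$ |
| $\log(\cosh\alpha t)/\alpha$ | $t\coth\alpha t$ | $1/\alpha$ |
| Huber's function | $\max\{\lvert t\rvert,\alpha\}$ | $\alpha$ |

The multiplicative half-quadratic form of Geman and Reynolds [7] writes $\phi(t)=\min_z\{zt^2/2+\psi(z)\}$, the minimum being attained at $z=1/\omega(t)$. Put $w_i=1/z_i$. Alternating minimization in $\mathbf x$ and $\mathbf z$ is then the case $h=1$ of

$$
\begin{aligned}
&\big(2\mathbf A^T\mathbf A+\beta\,\mathbf G^T\operatorname{diag}(\mathbf w^{(k)})^{-1}\mathbf G\big)\,\mathbf x^{(k+1)}=2\mathbf A^T\mathbf b,\\
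&\mathbf w^{(k+1)}=(1-h)\,\mathbf w^{(k)}+h\,\omega(\mathbf G\mathbf x^{(k+1)}),\qquad \mathbf w^{(0)}=\omega(\mathbf G\mathbf x^{(0)}).
\end{aligned} \tag{1.3}
$$

Here $\omega$ acts entrywise, and we call the $w_i$ the *weights*. For $h=1$ this is also the lagged diffusivity iteration [16] and smoothed *iteratively reweighted least squares* (**IRLS**). The values $0<h<1$ give a damped version, as in [14]. We measure the error by

$$
\Delta_k=\big(J(\mathbf x^{(k)})-\min J\big)/\beta .
$$

The undamped iteration converges linearly under the usual strict convexity assumptions [4, 13]. This merely linear rate is a main reason why it was replaced by a Newton method in [2]. An asymptotic rate, however, does not say how long it takes to gain the first digits. Beck [3] proved a global $O(1/k)$ estimate whose constant grows like $1/\varepsilon$. Faster rates for IRLS with adaptive smoothing are known under null space conditions [5, 10], and polynomial bounds are known for modified weight updates [6]. Examples of failure were given in [14] for the unsmoothed iteration, where a weight becomes exactly zero, and in [1] for an adaptive smoothing rule.

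A fixed $\varepsilon>0$ rules out such failures. Moreover, a weight that is too small can grow geometrically, and so can recover from the value $\varepsilon$ in $O(\log(1/\varepsilon))$ steps. One may therefore expect a fixed accuracy to be reached in a number of steps that is polynomial in $r$ and $\log(1/\varepsilon)$.

In this paper, we show that this is false, and that the factor $1/\varepsilon$ is essentially attained in logarithmic dimension. For fixed $h$ and $\eta$ we construct a matrix $\mathbf A$, data $\mathbf b$ and a starting point, with $\beta=1$, $r=O(\log(1/\varepsilon))$, $J(\mathbf x^{(0)})\le1.1$ and $\Delta_0\ge h/4096$, such that

$$
\Delta_k\ge(1-\eta)\Delta_0\qquad\text{for all }k\le\varepsilon^{-1+\eta}.
$$

This holds for every potential of width $\varepsilon$, with $\mathbf G$ the identity or the first-difference matrix. The matrix $\mathbf A$ is not a convolution, and its norm is large. We also prove that, for $h=1$ and $\mathbf G$ of full row rank, such stagnation is possible only when the data term is stiff. The two results give the exact exponent of the worst-case complexity.

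The mechanism is as follows. Two small weights are multiplied at each undamped step by about $1+\delta+\sigma_k$ and $1+\delta-\sigma_k$. If $\delta>0$, increasing both coordinates lowers the energy. If $\sigma_k$ oscillates, however, both factors can have geometric mean below one, and the weights stay small. The iteration has to generate this oscillation itself. We arrange many such pairs into a counter, in which every change of a digit excites an oscillation that holds back all digits except the next one due.

Recursive constructions of this general kind go back to Klee and Minty [9], and were used for $k$-means in [15] and for the lasso path in [11]. The logarithms of the weights, which drive our upper bound, serve as a potential in [14].

The paper is organized as follows. Section 2 contains the upper bounds. In Section 3, we state the lower bound and construct the problem. The iteration on this problem is analyzed in Section 4, and Section 5 discusses the scope of the results.

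## 2. The upper bounds

Let $R\ge\varepsilon$ be such that $\|\mathbf G\mathbf x\|_1\le R$ whenever $J(\mathbf x)\le J(\mathbf x^{(0)})$. If $\mathbf G$ has full row rank, we define the *stiffness*

$$
L=\frac2\beta\,\max_{1\le i\le r}\ \min\{\|\mathbf A\mathbf v\|_2^2:\ \mathbf G\mathbf v=\mathbf e_i\},
$$

where $\mathbf e_i$ is the $i$th unit vector. For first differences of a signal, $L$ measures the squared norm of a blurred unit step.

The following theorem gives two estimates. The first is essentially that of [3].

**Theorem 2.1.** *Let $\phi$ be a potential of width $\varepsilon$, and let $h=1$ and $k\ge1$. Then*

(a) $\Delta_k\le 8R^2/(\varepsilon(k+2))$;

(b) *if $\mathbf G$ has full row rank and $\Lambda_R=\log(1+R/\varepsilon)$, then*

$$
\Delta_k\le\frac{8R(1+2\Lambda_R)+64LR^2\Lambda_R^2}{k}.
$$

*Proof.* After scaling $\mathbf A$ and $\mathbf b$, we may take $\beta=1$. Put $f(\mathbf x)=\|\mathbf A\mathbf x-\mathbf b\|_2^2$, $\|\mathbf x\|_f^2=2\|\mathbf A\mathbf x\|_2^2$ and $\mathbf t^k=\mathbf G\mathbf x^{(k)}$. Let $\hat{\mathbf x}$ be a minimizer of $J$, and put $\hat{\mathbf t}=\mathbf G\hat{\mathbf x}$. The monotonicity of $\omega$ and the convexity of $\phi$ give

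$$
\phi(t)\le\phi(t_i^k)+\frac{t^2-(t_i^k)^2}{2\omega(t_i^k)}\le\phi(t)+\frac{(t-t_i^k)^2}{2\varepsilon}. \tag{2.1}
$$

Let $Q_k$ be obtained from $J$ by replacing each potential by the middle expression. Then $Q_k\ge J$, with equality at $\mathbf x^{(k)}$, and $\mathbf x^{(k+1)}$ minimizes $Q_k$.

(a) Evaluating $Q_k$ at $(1-\theta)\mathbf x^{(k)}+\theta\hat{\mathbf x}$ gives

$$
\Delta_{k+1}\le(1-\theta)\Delta_k+2\theta^2R^2/\varepsilon .
$$

The claim follows by induction with $\theta=2/(k+2)$.

(b) Let the vectors $\mathbf v_i$ attain the minima in the definition of $L$. For $k\ge1$ put

$$
\gamma_i^k=w_i^{(k)}/w_i^{(k-1)},\qquad d_i^k=t_i^k/w_i^{(k-1)}=\gamma_i^k\phi'(t_i^k).
$$

By (1.3), $\nabla f(\mathbf x^{(k)})=-\mathbf G^T\mathbf d^k$, and so $d_i^k=-\mathbf v_i^T\nabla f(\mathbf x^{(k)})$. Likewise, $\phi'(\hat t_i)=-\mathbf v_i^T\nabla f(\hat{\mathbf x})$. Expanding $Q_k$ and $J$ at their minimizers, we obtain

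$$
\|\mathbf x^{(k+1)}-\mathbf x^{(k)}\|_f^2\le2(\Delta_k-\Delta_{k+1}),\qquad \|\mathbf x^{(k)}-\hat{\mathbf x}\|_f^2\le2\Delta_k .
$$

As $|\phi'|\le1$, it follows that

$$
|d_i^{k+1}-d_i^k|^2\le2L(\Delta_k-\Delta_{k+1}),\qquad |d_i^k|\le1+\sqrt{2L\Delta_k}. \tag{2.2}
$$

By convexity,

$$
f(\mathbf x^{(k)})-f(\hat{\mathbf x})\le\sum_i d_i^k(\hat t_i-t_i^k)\le\sum_i\gamma_i^k\big(\phi(\hat t_i)-\phi(t_i^k)\big),
$$

and therefore

$$
\Delta_k\le\sum_i(\gamma_i^k-1)\phi(\hat t_i)+\sum_i(1-\gamma_i^k)\phi(t_i^k). \tag{2.3}
$$

We sum over $K<k\le2K$, where $K\ge1$, and suppress the index $i$. If $(a_k)$ and $(b_k)$ are nonnegative and similarly ordered, the rearrangement inequality for the cyclic shift of $K,\dots,2K$ gives

$$
\sum_{k=K+1}^{2K}a_k(b_{k-1}-b_k)\le a_Kb_K. \tag{2.4}
$$

Put $\ell_k=\log(w^{(k)}/\varepsilon)\in[0,\Lambda_R]$. Since $1-\gamma^k\le\ell_{k-1}-\ell_k$, (2.4) shows that the second sum in (2.3) contributes at most $R\Lambda_R$ in total.

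For the first sum, we split $\gamma^k-1$ into the fractions $|\phi'(t^k)|$ and $1-|\phi'(t^k)|$, and use $\gamma-1\le\gamma\log\gamma$ in the first. This gives

$$
\gamma^k-1\le|d^k|(\ell_k-\ell_{k-1})+\big(w^{(k)}-|t^k|\big)\Big(\frac1{w^{(k-1)}}-\frac1{w^{(k)}}\Big).
$$

Both $\omega(t)-|t|\le\varepsilon$ and $1/\omega(t)\le1/\varepsilon$ are nonincreasing in $|t|$. By (2.4), the last terms sum to at most $1$. Summation by parts, (2.2) and the Cauchy–Schwarz inequality give

$$
\sum_{k=K+1}^{2K}|d^k|(\ell_k-\ell_{k-1})\le\Lambda_R\Big(|d^{2K}|+\sum_{k=K+1}^{2K-1}|d^{k+1}-d^k|\Big)\le\Lambda_R\big(1+2\sqrt{2LK\Delta_K}\big).
$$

Put $B=4R(1+2\Lambda_R)+32LR^2\Lambda_R^2$. As $\Delta_k$ is nonincreasing, we conclude that

$$
2K\Delta_{2K}\le2R(1+2\Lambda_R)+4R\Lambda_R\sqrt{2LK\Delta_K}\le\tfrac12(B+K\Delta_K).
$$

Evaluating $Q_0$ at the point $\hat{\mathbf x}-\sum_i\hat t_i\mathbf v_i\in\ker\mathbf G$ gives $\Delta_1\le2R+LR^2/2\le B$. Hence $K\Delta_K\le B$ for all powers of two, and $\Delta_k\le2B/k$ for all $k\ge1$. □

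## 3. A stagnating problem

The main result is the following theorem.

**Theorem 3.1.** *Let $0<\eta<s<1$ and $0<h\le1$. There are constants $C,\varepsilon_0>0$, depending only on $s,\eta,h$, with the following property. For each $0<\varepsilon\le\varepsilon_0$ there exist $r\le C\log(1/\varepsilon)$, a nonsingular $\mathbf A\in\mathbb R^{r\times r}$ and vectors $\mathbf b,\mathbf x^{(0)}\in\mathbb R^r$ such that, for $\mathbf G=\mathbf I$, $\beta=1$ and every potential of width $\varepsilon$,*

(a) *$J(\mathbf x^{(0)})\le1.1$, $\Delta_0\ge h/4096$, $L\le3\varepsilon^{-s}$, and one may take $R=3$;*

(b) *the iterates of (1.3) satisfy $\Delta_k\ge(1-\eta)\Delta_0$ for all $0\le k\le\varepsilon^{-(s-\eta)}$.*

We construct the problem in this section and complete the proof in Section 4.

**Parameters.** Put

$$
\delta=\frac h{4096},\qquad \eta_0=\min\Big\{\frac\eta6,\frac{1-s}3\Big\},\qquad \Omega=\Big\lceil\frac{70}{h\delta\eta_0}\Big\rceil .
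$$

Choose an even integer $m\ge\max\{10,5/\eta\}$ so large that

$$
(s-3\eta_0)\,\frac{\log(m-1)}{\log(30m)}>s-\eta. \tag{3.1}
$$

From now on $\varepsilon$ is sufficiently small. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\varepsilon\to0$, and their constants depend only on $s,\eta,h$. Put

$$
\Lambda=\log\frac1\varepsilon,\qquad \rho=\varepsilon^{\eta_0},\qquad q=\varepsilon^{-s},\qquad F=\frac1{q\rho^2},\qquad T=\Big\lceil\frac{6\Lambda}{h\delta}\Big\rceil .
$$

Note that $q\varepsilon\le\rho^3$. Let $n$ be the largest integer with $(30m)^{1-n}/m\ge1/(q\rho^3)$, and put

$$
E_j=(30m)^{j-n}/m,\qquad 1\le j\le n.
$$

Then $n=O(\Lambda)$, and (3.1) gives

$$
(m-1)^{n-1}\ge\varepsilon^{-(s-\eta)}. \tag{3.2}
$$

**The counter.** A *cell* is an index $c=(j,i)$, with *level* $1\le j\le n$ and $1\le i\le m$. We write $E_c=E_j$. For numbers $y_c$ attached to the cells, define

$$
a_j=\sum_{i=1}^{m-1}(-1)^{i-1}y_{(j,i)}\quad(1\le j\le n),\qquad a_{n+1}=1. \tag{3.3}
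$$

We call $a_{j+1}$ the *input* of the cells of level $j$. For bits $\bar y_c\in\{0,1\}$, the corresponding values are denoted by $\bar a_j$.

The procedure $\mathrm{Sweep}(j)$ acts on the bits as follows. For $i=1,\dots,m$, it flips the bit of $(j,i)$ and then, if $i<m$ and $j>1$, calls $\mathrm{Sweep}(j-1)$. Let $e_0=(n,1),e_1,e_2,\dots$ be the cells flipped by $\mathrm{Sweep}(n)$, started with all bits zero. Define

$$
\operatorname{next}(j,i)=\begin{cases}\max\{j-1,1\},&i<m,\\ j+1,&i=m.\end{cases}
$$

**Lemma 3.1.** *Throughout the sweep, all $\bar a_j$ belong to $\{0,1\}$. Moreover,*

(a) *the cell $e_{\tau+1}$ differs from $e_\tau$ and has level $\operatorname{next}(e_\tau)$;*

(b) *immediately after a flip of $(j,i)$, we have $\bar y_{(j,i')}=\bar a_{j+1}$ for all $i'\le i$;*

(c) *the index $\tau^*$ with $e_{\tau^*}=(n,2)$ satisfies $\tau^*\ge(m-1)^{n-1}$.*

*Proof.* Suppose that $\mathrm{Sweep}(j)$ is called when all bits on the levels up to $j$ equal $b$, and $\bar a_{j+1}=1-b$. Since $m-1$ is odd, $\bar a_j=b$. Each of the first $m-1$ flips on level $j$ changes $\bar a_j$ to $1-\bar a_j$. By induction on $j$, each recursive call therefore starts in the same situation and reverses all lower bits. The number of these calls is odd, so all bits on the levels up to $j$ finally equal $1-b$. This proves the first assertion and (b).

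Part (a) is read off the procedure. Part (c) holds because $\mathrm{Sweep}(j)$ makes at least $(m-1)^j$ flips. □

**The waveforms.** For $1\le\iota\le m+1$, let $B_\iota(t)$ equal $1/4$ on $[0,m)$, equal $1/8$ on $[m,m+\iota)$, and vanish afterwards. Let $B_0$ vanish on $[0,1)$ and equal $B_{m+1}$ elsewhere. The functions

$$
S_\iota(t)=B_\iota(t)\sin(2\pi\Omega t),\qquad t\ge0,
$$

are continuous and compactly supported, and they vanish at $0$.

The function $z\mapsto S_\iota(-\log z)/z$ thus extends continuously to $[0,1]$ and vanishes at $1$. Approximating it by a Bernstein polynomial, we obtain an integer $N$ and coefficients $C_{\iota l}$, independent of $\varepsilon$, such that

$$
\sum_{l=1}^NC_{\iota l}=0,\qquad \Big|\sum_{l=1}^NC_{\iota l}e^{-lt}-S_\iota(t)\Big|\le\frac\delta{16}e^{-t}\quad(t\ge0). \tag{3.4}
$$

A flip of the cell $e$ will send to the cell $c$ the waveform with index

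$$
\iota(c,e)=\begin{cases}0,&c=e,\\ i,&c=(\operatorname{next}(e),i)\ne e,\\ m+1,&\text{otherwise.}\end{cases}
$$

**The data term.** Each cell has $4+N$ unknowns: two *pairs* $(x_{c\nu}^+,x_{c\nu}^-)$, $\nu\in\{0,1\}$, and $N$ *timers* $x^\circ_{cl}$. Thus $r=(4+N)mn=O(\Lambda)$. We use the affine functions

$$
u_{c\nu}=x_{c\nu}^++x_{c\nu}^-,\qquad v_{c\nu}=x_{c\nu}^+-x_{c\nu}^-,\qquad y_c=\frac{u_{c0}}{E_c},
$$

$$
\xi_{cl}=\frac{x^\circ_{cl}}F-\frac1\rho,\qquad \sigma_c=-\sum_e\sum_{l=1}^NC_{\iota(c,e),l}\,\xi_{el}.
$$

With $a_j$ as in (3.3) and $\kappa_l=\rho l/(hT-l)$, define

$$
\begin{aligned}
f(\mathbf x)=\sum_{c=(j,i)}\Big[\;&\frac q2\,(u_{c0}+u_{c1}-E_c)^2+\frac{\delta E_c}2\,(y_c-3a_{j+1}+1)^2\\
&+\frac1{2q}\sum_{\nu=0}^1(qv_{c\nu}-\sigma_c)^2+\frac F2\sum_{l=1}^N\kappa_l\Big(\xi_{cl}-y_c-\frac1{\kappa_l}\Big)^2\Big].
\end{aligned} \tag{3.5}
$$

The first term makes the two pairs share the mass $E_c$. The second pushes $y_c$ towards its input. The third applies the signal $\sigma_c$ to both pairs. The fourth makes the timers follow $y_c$ at different rates.

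The function $f$ is a sum of $r$ squares of affine functions. Their linear parts determine successively the $y_c$ (from the top level down), the $\xi_{cl}$, the $v_{c\nu}$ and the $u_{c1}$. Hence $f(\mathbf x)=\|\mathbf A\mathbf x-\mathbf b\|_2^2$ with $\mathbf A$ nonsingular. The diagonal entries of $\nabla^2f$ are $2q+o(q)$ for the pairs and $o(q)$ for the timers, so $L\le3q$.

For a bit pattern $\bar y$, let $\mathbf x(\bar y)$ be the point at which pair $\bar y_c$ of each cell equals $(0,0)$, the other pair equals $(E_c/2,E_c/2)$, and all $\xi_{cl}$ vanish. At this point $y_c=\bar y_c$. We take $\mathbf x^{(0)}=\mathbf x(\bar y)$ for the pattern just after the flip of $e_0$.

**The equations of one step.** Since $\mathbf G=\mathbf I$, the linear system in (1.3) says that each unknown equals its weight times the corresponding entry of $-\nabla f(\mathbf x)$. Regard the sum of all second and fourth terms of (3.5) as a function $f_1$ of the $y_c$ and the $\xi_{cl}$, and put

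$$
\lambda_c=q(E_c-u_{c0}-u_{c1}),\qquad H_c=-\frac1{E_c}\frac{\partial f_1}{\partial y_c},\qquad D_{c\nu}=\sigma_c-qv_{c\nu}.
$$

The equations for the pairs then read

$$
x_{c\nu}^\pm=w_{c\nu}^\pm(\mu_{c\nu}\pm D_{c\nu}),\qquad \mu_{c0}=\lambda_c+H_c,\qquad \mu_{c1}=\lambda_c. \tag{3.6}
$$

Write $W_{c\nu}=w_{c\nu}^++w_{c\nu}^-$ and $V_{c\nu}=w_{c\nu}^+-w_{c\nu}^-$. In the next lemma the indices $c,\nu$ are suppressed.

**Lemma 3.2.** *For every pair,*

$$
u=\mu W+DV,\qquad D=\frac{\sigma-q\mu V}{1+qW},\qquad |D|\le|\sigma|+|\mu|. \tag{3.7}
$$

*If $\mu\ge|\sigma|$, then*

$$
(\mu-|\sigma|)\min\{w^+,w^-\}\le x^\pm\le(\mu+|\sigma|)\max\{w^+,w^-\}. \tag{3.8}
$$

*Proof.* Adding and subtracting the equations (3.6) gives $u=\mu W+DV$ and $v=\mu V+DW$. Together with $D=\sigma-qv$ and $|V|\le W$, this proves (3.7). Substitution yields

$$
x^\pm=\frac1{1+qW}\,w^\pm(\mu\pm\sigma)+\frac{qW}{1+qW}\,\mu\,\frac{2w^+w^-}{w^++w^-}.
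$$

This is a convex combination of two numbers that satisfy (3.8). □

## 4. Analysis of the iteration

We describe the weights by

$$
\theta_c=\frac{W_{c0}}{W_{c0}+W_{c1}},\qquad \zeta_{cl}=\frac{w^\circ_{cl}}F-\frac1\rho .
$$

Thus $|\theta_c-\nu|$ is the share of pair $\nu$ in $W_{c0}+W_{c1}$. *Step* $k$ uses $\mathbf w^{(k)}$ and produces $\mathbf x^{(k+1)}$. A tilde marks an updated weight, and $\doteq$ denotes equality up to $O(\sqrt\rho)$.

The following lemma describes a single step.

**Lemma 4.1.** *Suppose that the weights satisfy*

$$
|W_{c0}+W_{c1}-E_c|\le\Lambda^4/q,\qquad |V_{c\nu}|\le\Lambda^2/q,\qquad |\zeta_{cl}|\le2. \tag{4.1}
$$

*Let $\bar y$ be a bit pattern such that both weights of pair $\bar y_c$ are at most $\varepsilon/\rho^2$ for every cell $c$, with at most one exceptional cell. Suppose that all $\bar a_j$ belong to $\{0,1\}$, for either value of the exceptional bit. Then*

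(a) *$|H_c|\le5\delta/2$, $\;\mu_{c\nu}\doteq1+(1-\nu-\theta_c)H_c$, and $\;y_c\doteq\theta_c+\theta_c(1-\theta_c)H_c$;*

(b) *if $c$ has level $j$ and no cell of level $j+1$ is exceptional, then $(2\bar a_{j+1}-1)H_c\ge3\delta/4$;*

(c) *$\xi_{cl}\doteq\zeta_{cl}+\dfrac l{hT}(y_c-\zeta_{cl})$ and $\tilde\zeta_{cl}\doteq\zeta_{cl}+\dfrac lT(y_c-\zeta_{cl})$;*

(d) *the updated weights satisfy (4.1).*

*Proof.* Let $M$ be $1$ plus the largest of all $|\lambda_c|,|H_c|,|y_c|,|\xi_{cl}|$, and let $H_*=\max_c|H_c|$. There are $O(\Lambda)$ cells, so $\sigma_c$ and $D_{c\nu}$ are $O(\Lambda M)$. By (3.7),

$$
u_{c\nu}=\mu_{c\nu}W_{c\nu}+O(\Lambda^3M/q). \tag{4.2}
$$

We insert this into $u_{c0}+u_{c1}=E_c-\lambda_c/q$ and $y_c=u_{c0}/E_c$. Since $qE_c\ge\rho^{-3}$, we obtain

$$
\lambda_c=1-\theta_cH_c+O(\rho M),\qquad y_c=\theta_c+\theta_c(1-\theta_c)H_c+O(\rho M). \tag{4.3}
$$

For a nonexceptional cell, $\theta_c=\bar y_c+O(\rho)$, and so $y_c=\bar y_c+O(\rho M)$. Consequently, all $y_c$ and all $a_j$ lie within $H_*/4+O(\rho M)$ of $[0,1]$.

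For $c$ of level $j$, put $P_c=\delta(3a_{j+1}-1-y_c)$. Then $|P_c|\le\delta(2+H_*)+O(\rho M)$. In $f_1$, the variable $y_c$ occurs only in the terms of its own cell and in the second terms of the $m$ cells of level $j-1$. Since $3mE_{j-1}/E_j=1/10$ and $F/E_c\le\rho$, differentiation gives

$$
|H_c-P_c|\le\tfrac1{10}\max_e|P_e|+O(\rho M). \tag{4.4}
$$

Thus $H_*\le1.1\,\delta(2+H_*)+O(\rho M)$, and hence $H_*\le2.3\,\delta+O(\rho M)$.

As $1/(qF)=\rho^2$, the equation of a timer is

$$
\rho^{-1}+\xi_{cl}=(\rho^{-1}+\zeta_{cl})\big(1+\kappa_l(y_c-\xi_{cl})+O(\rho^2\Lambda^2M)\big).
$$

By the choice of $\kappa_l$, this gives

$$
\xi_{cl}=\zeta_{cl}+\frac l{hT}(y_c-\zeta_{cl})+O(\rho\Lambda^2M). \tag{4.5}
$$

These estimates imply $M\le3+O(\rho\Lambda^2M)$, so $M\le4$. Part (a) now follows from (4.3).

By (a), all $y_c$ and $a_j$ lie in $[0,1]$ up to $o(1)$, so $|P_e|\le2\delta+o(1)$. In the situation of (b) we have $a_{j+1}\doteq\bar a_{j+1}$, and hence $(2\bar a_{j+1}-1)P_c\ge\delta-o(1)$. Now (4.4) proves (b).

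The timers are positive, so (1.2) gives $\tilde\zeta_{cl}=(1-h)\zeta_{cl}+h\xi_{cl}+O(\varepsilon/F)$. With (4.5) this proves (c). It also shows that $|\tilde\zeta_{cl}|\le2-l/T+O(\sqrt\rho)\le2$.

Finally, $v_{c\nu}=(\sigma_c-D_{c\nu})/q=O(\Lambda/q)$, and $u_{c\nu}\ge-O(\Lambda^3/q)$ by (4.2). Therefore

$$
\omega(x_{c\nu}^+)+\omega(x_{c\nu}^-)=u_{c\nu}+O(\Lambda^3/q),\qquad |\omega(x_{c\nu}^+)-\omega(x_{c\nu}^-)|=O(\Lambda/q).
$$

So $\omega(\mathbf x)$ satisfies the first two bounds in (4.1), and so does its convex combination with $\mathbf w$. This proves (d). □

In the situation of part (b), parts (a) and (b) can be written as

$$
\mu_{c\nu}\doteq1\mp\big(1-|\theta_c-\nu|\big)|H_c|,\qquad |H_c|\ge3\delta/4, \tag{4.6}
$$

with the minus sign for $\nu=\bar a_{j+1}$ and the plus sign for the other pair.

We now attach times to the flips of the counter. Put $k_0=\hat k_0=0$. Given $k_\tau$ and $e_{\tau+1}=(j,i)$, define the *release time*

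$$
\hat k_{\tau+1}=k_\tau+(m+i)T.
$$

Let $k_{\tau+1}$ be the first step $k\ge\hat k_{\tau+1}$ at which $\theta_{e_{\tau+1}}$ differs by more than $1/2$ from the old bit of this cell. If there is no such step, put $k_{\tau+1}=\infty$.

The steps $k_\tau\le k<k_{\tau+1}$ form *period* $\tau$. During it, $\bar y(k)$ denotes the pattern just after the flip of $e_\tau$. The steps $\hat k_\tau\le k<k_\tau+T$ form a *passage*, during which the cell $e_\tau$ is *moving*. A cell that is not moving is *resting*. Different passages are separated by at least $mT$ steps.

The next lemma shows that the iteration follows the counter.

**Lemma 4.2.** *At every step $k\le k_{\tau^*}$ the following statements hold:*

(i) *the weights satisfy (4.1);*

(ii) *for each resting cell $c$, both weights of pair $\bar y_c(k)$ are at most $\varepsilon/\rho^2$;*

(iii) *if $k$ lies in period $\tau$, then $k<\hat k_{\tau+1}+T$;*

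(iv) *for each passage of a cell $c$, the sum of $|\theta_c-\bar y_c|$ over the steps of that passage up to $k$ is at most $\sqrt\Lambda$.*

*In particular, $k_{\tau^*}$ is finite.*

*Proof.* The statements hold at step $0$. Assume that they hold up to some step $k^\circ<k_{\tau^*}$. By Lemma 3.1, Lemma 4.1 applies at all steps $k\le k^\circ$, with the moving cell as the exceptional one. This gives (i) at step $k^\circ+1$. The estimates below concern the steps $k\le k^\circ$, and their constants do not depend on $k^\circ$.

*Part 1: the signals.* Let $\varsigma_\tau=\pm1$ be the change of the bit in flip $\tau$, and define

$$
\bar\sigma_c(k)=\sum_{\tau:\,k_\tau\le k}\varsigma_\tau\,S_{\iota(c,e_\tau)}\Big(\frac{k-k_\tau}T\Big).
$$

We claim that

$$
|\sigma_c(k)-\bar\sigma_c(k)|\le\delta/8. \tag{4.7}
$$

The sequence

$$
\bar\zeta_{el}(k)=\bar y_e(k)-\sum_{\tau:\,e_\tau=e,\ k_\tau\le k}\varsigma_\tau(1-l/T)^{k-k_\tau}
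$$

starts at $0$ and satisfies $\bar\zeta_{el}(k+1)=(1-l/T)\bar\zeta_{el}(k)+(l/T)\bar y_e(k)$. By Lemma 4.1(c),

$$
\sum_e|\zeta_{el}(k)-\bar\zeta_{el}(k)|\le\frac lT\sum_{k'<k}\Big(1-\frac lT\Big)^{k-1-k'}\sum_e|y_e(k')-\bar y_e(k')|+O(\Lambda T\sqrt\rho).
$$

Lemma 4.1(a) gives $|y_e-\bar y_e|\le2|\theta_e-\bar y_e|+O(\sqrt\rho)$. By (ii) and (iv), the sum of $\sum_e|y_e-\bar y_e|$ over any $T$ consecutive steps is $O(\sqrt\Lambda)$. The right-hand side above is therefore $o(1)$.

The times $k_\tau$ are more than $T$ apart, so $\sum_e|\bar y_e-\bar\zeta_{el}|=O(1)$, and hence $\sum_e|y_e-\zeta_{el}|=O(1)$. By Lemma 4.1(c) again, $\sum_e|\xi_{el}-\bar\zeta_{el}|=o(1)$. Since $\sum_lC_{\iota l}=0$, we obtain

$$
\sigma_c(k)=\sum_{\tau:\,k_\tau\le k}\varsigma_\tau\sum_{l=1}^NC_{\iota(c,e_\tau),l}\,(1-l/T)^{k-k_\tau}+o(1).
$$

For $K\ge0$ we have $(1-l/T)^K=e^{-lK/T}+O(T^{-1}e^{-K/(2T)})$. Together with (3.4) and $k_{\tau+1}-k_\tau\ge(m+1)T$, this proves (4.7).

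We next record the form of $\bar\sigma_c$ in period $\tau$. All $B_\iota$ vanish from $2m+1$ on, so only the flips $\tau$ and $\tau-1$ contribute. The contribution of flip $\tau-1$ has amplitude at most $1/8$ and vanishes from step $k_\tau+mT$ on. Thus the period splits into at most five *pieces* on which both amplitudes are constant. On each piece, $\bar\sigma_c$ is a sinusoid of angular frequency $2\pi\Omega/T$ and amplitude at most $3/8$.

Call $c$ *shaken* at step $k$ if $B_{\iota(c,e_\tau)}((k-k_\tau)/T)\ne0$. In that case the amplitude is at least $1/8$, whatever the relative phase of the two contributions.

*Part 2: the moving cell.* Let $c=e_\tau$. Then $\bar\sigma_c=0$ throughout its passage. Indeed, by Lemma 3.1(a), the waveform sent to $c$ by flip $\tau-1$ ends at $\hat k_\tau$. Earlier waveforms have already ended, and $B_0$ vanishes on $[0,1)$. Hence $|\sigma_c|\le\delta/8$. The input of $c$ equals its new bit by Lemma 3.1(b), and (4.6) applies.

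For $\hat k_\tau\le k<k_\tau$, consider the pair $\nu$ indexed by the old bit. Since $|\theta_c-\nu|\le1/2$,

$$
\mu_{c\nu}-|\sigma_c|\ge1+\tfrac38\delta-\tfrac18\delta-o(1)\ge1+\delta/5 .
$$

By (3.8) and (1.2), the smaller weight of this pair satisfies

$$
\tilde w_{\min}\ge(1+h\delta/5)\,w_{\min}. \tag{4.8}
$$

All weights of pairs lie in $[\varepsilon,1)$, whereas $\varepsilon(1+h\delta/5)^T\ge1$. So (4.8) cannot hold at $T$ consecutive steps. This proves (iii) at step $k^\circ+1$.

For $k_\tau\le k<k_\tau+T$, consider the pair $\nu$ indexed by the new bit. At step $k_\tau$, its larger weight is at most $(1/4+o(1))E_c$ by (4.1). As long as this bound holds, we have $|\theta_c-\nu|\le1/2+o(1)$, and so $\mu_{c\nu}+|\sigma_c|\le1-\delta/5$. Then (3.8) and (1.2) give

$$
\tilde w_{\max}\le(1-h\delta/5)\,w_{\max}+h\varepsilon. \tag{4.9}
$$

This inequality preserves the bound, because $5\varepsilon/\delta=o(E_c)$. It therefore holds for the rest of the passage. At step $k_\tau+T$, both weights of the pair are at most $6\varepsilon/\delta$.

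By (4.1), we have $|\theta_c-\bar y_c|\le4w_{\min}/E_c+O(\rho)$ before $k_\tau$, and $|\theta_c-\bar y_c|\le4w_{\max}/E_c$ from $k_\tau$ on. The geometric estimates (4.8) and (4.9) show that the sum in (iv) is $O(1)$. This proves (iv) at step $k^\circ+1$.

*Part 3: the resting cells.* Let $c$ be resting at a step $k$ of period $\tau$, and consider its pair $\bar y_c$. By (ii), $qW\le2\rho$, so (3.7) gives $D\doteq\sigma_c$. In particular $\mu\pm D>0$, and each of the two weights satisfies

$$
\tilde w^\pm\le\Gamma_k^\pm w^\pm+h\varepsilon,\qquad \Gamma_k^\pm=1+h(\mu-1\pm D). \tag{4.10}
$$

Lemma 4.1(a) and (4.7) give $\Gamma_k^\pm\le1\pm h\bar\sigma_c+3h\delta$. Since $|\bar\sigma_c|\le3/8$, and $\log(1+z)\le z-z^2/4$ for $|z|<1$, we have

$$
\log\Gamma_k^\pm\le\pm h\bar\sigma_c-\tfrac14h^2\bar\sigma_c^2+5h\delta. \tag{4.11}
$$

Suppose that $c$ is not shaken, and write $e_{\tau+1}=(j,i)$. By (iii), $(k-k_\tau)/T<m+i+1$. Since $c$ is resting, the definitions of $B_\iota$ and $\iota(c,e)$ leave only one possibility: $c=(j,i')$ with $i'<i$, and $k\ge k_\tau+(m+i')T$. At such a step no cell of level $j+1$ is moving, and the bit of $c$ equals its input by Lemma 3.1(b). Then (4.6) and (4.7) give

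$$
\log\Gamma_k^\pm\le\pm h\bar\sigma_c-h\delta/2. \tag{4.12}
$$

Consider $K$ consecutive resting steps within one piece. Summing the geometric series for the sinusoid and for its square, we obtain $|\sum\bar\sigma_c|\le T/(2\Omega)$ and, if $c$ is shaken, $\sum\bar\sigma_c^2\ge K/128-T/\Omega$. Note that $h^2/512=8h\delta$. Using (4.11) on a shaken piece and (4.12) on any other, we get in both cases

$$
\sum\log\Gamma_k^\pm\le-h\delta K/2+T/\Omega .
$$

Complete periods are longer than $5T$, so any $K$ consecutive resting steps meet at most $K/T+10$ pieces. By the choice of $\Omega$, over such steps

$$
\prod\Gamma_k^\pm\le\exp\Big(-\frac{h\delta K}2+\frac K\Omega+\frac{10T}\Omega\Big)\le\rho^{-1}e^{-h\delta K/4}.
$$

A rest begins at step $0$ or at the end of a passage, and both weights are then at most $6\varepsilon/\delta$. Iterating (4.10) from that step gives

$$
w^\pm\le\rho^{-1}\Big(\frac{6\varepsilon}\delta+h\varepsilon\sum_{K\ge0}e^{-h\delta K/4}\Big)=O(\varepsilon/\rho)\le\varepsilon/\rho^2 .
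$$

This proves (ii) at step $k^\circ+1$ and completes the induction. □

*Proof of Theorem 3.1.* The bounds on $r$ and $L$ were obtained in Section 3. Put $\Sigma=\sum_cE_c$, so that $1\le\Sigma\le1+1/(30m-1)$.

At a point $\mathbf x(\bar y)$, the first and third terms of (3.5) vanish. The fourth terms and the potentials of the timers contribute $O(\Lambda TF/\rho)=o(1)$ to $J$. Taking the initial pattern and the pattern with all bits equal to one, we find

$$
J(\mathbf x^{(0)})\le(1+2\delta)\Sigma+o(1)\le1.1,\qquad \min J\le(1+\delta/2)\Sigma+o(1). \tag{4.13}
$$

Since $\phi(t)\ge(|t|-\varepsilon)/2$, we may take $R=3$.

Let $0\le k\le k_{\tau^*}$. The cells $(n,3),\dots,(n,m)$ have rested with bit $0$ at all earlier steps. By Lemmas 4.1 and 4.2, they satisfy $y_c\doteq0$ at $\mathbf x^{(k)}$, and every cell satisfies $u_{c0}+u_{c1}=E_c+O(1/q)$. By (1.2), the potentials of the pairs contribute at least $\Sigma-o(1)$. The second term of (3.5) contributes $2\delta/m-o(1)$ for each of these $m-2$ top cells. Hence

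$$
J(\mathbf x^{(k)})\ge\Sigma+2\delta(1-2/m)-o(1). \tag{4.14}
$$

As $m\ge10$, (4.13) and (4.14) with $k=0$ give $\Delta_0\ge\delta$. They also give

$$
\Delta_0-\Delta_k\le2\delta(\Sigma-1)+4\delta/m+o(1)\le5\delta/m\le\eta\Delta_0 .
$$

Finally, $k_{\tau^*}\ge\tau^*\ge\varepsilon^{-(s-\eta)}$ by Lemma 3.1(c) and (3.2). □

We remark that the example carries over to difference operators. For signals $\mathbf x\in\mathbb R^{r+1}$ with $\mathbf g_i^T\mathbf x=x_i-x_{i+1}$, take the data term $f(\mathbf G\mathbf x)+x_{r+1}^2$ and start with $x_{r+1}=0$. The differences of the iterates are then the iterates above, and the errors $\Delta_k$ are unchanged. For images with horizontal and vertical differences, apply this data term to every row and start with equal rows. The rows remain equal, so the ratios $\Delta_k/\Delta_0$ are again unchanged.

The coefficients $C_{\iota l}$ can be chosen rational. If $s,\eta,h$ are rational and $1/\varepsilon$ is a suitable power of two, the entries of $\mathbf A^T\mathbf A$, $\mathbf A^T\mathbf b$ and $\mathbf x^{(0)}$ are then rational numbers of $O(\log(1/\varepsilon))$ bits. The number of steps is thus exponential in $r$ and superpolynomial in the length of the input.

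Combining the two theorems, we obtain the exact exponent.

**Corollary 4.1.** *For each $\varepsilon$, fix a potential of width $\varepsilon$, and let $s>0$. Let $K(\varepsilon,s)$ be the largest number of steps of (1.3), with $h=1$, needed to reach $\Delta_k\le10^{-4}$. The maximum is taken over all problems and starting points with $\mathbf G$ of full row rank, $R\le3$ and $L\le\varepsilon^{-s}$. Then*

$$
\lim_{\varepsilon\to0}\frac{\log K(\varepsilon,s)}{\log(1/\varepsilon)}=\min\{s,1\}.
$$

*The limit is the same if only problems with at most $\log^2(1/\varepsilon)$ unknowns are admitted.*

*Proof.* The upper bound follows from Theorem 2.1. For the lower bound, apply Theorem 3.1 with an exponent $s'<\min\{s,1\}$ and with $\eta<\min\{s',1/2\}$. Then $L\le\varepsilon^{-s}$ for small $\varepsilon$, and $\Delta_k\ge1/8192>10^{-4}$ for $k\le\varepsilon^{-(s'-\eta)}$. Now let $s'\to\min\{s,1\}$ and $\eta\to0$. □

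## 5. Concluding remarks

The multiplicative half-quadratic iteration can stagnate at a fixed error for $\varepsilon^{-1+\eta}$ steps on a strictly convex problem of dimension $O(\log(1/\varepsilon))$. This happens with exact linear solves, so a better preconditioner for the systems in (1.3) does not prevent it. No fixed damping prevents it either. Straszak and Vishnoi [14] suggested, on the basis of experiments, that a data-independent damping suffices for basis pursuit. Theorem 3.1 excludes the analogous statement for the smoothed, penalized problem (1.1), but it does not cover their unsmoothed, equality-constrained setting.

The obstruction lies in the iteration and not in the problem. For the square-root potential, (1.1) is a second-order cone program, to which polynomial path-following Newton methods apply [8, 12]. At a fixed accuracy one may also enlarge $\varepsilon$ to an inverse polynomial in $r$ and use Theorem 2.1(a). The move from alternating minimization to Newton-type methods, advocated in [2], can therefore save exponentially many steps before any asymptotic rate matters. We have proved no complexity bound for the particular Newton iteration of [2].

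Our construction is asymptotic, its constants are large, and it does not describe typical images. We do not know whether such stagnation can occur for a spatially invariant blur. Nor do we know whether Theorem 2.1(b) extends, with constants polynomial in the image size, to the two-dimensional gradient, whose rows are linearly dependent.
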